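# A square law for the evolution of mistakes in 2×2 games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models of learning in games must specify how the probability of a mistake depends on the payoff at stake. This error curve is usually postulated, most often as a Fermi function. Here we let the whole curve evolve, with no cost of accuracy. Individuals learn by introspection, earn long-run average payoffs, and use one nonincreasing error curve in all the symmetric 2×2 games they meet. The two parameters of the normalized payoff matrix are drawn independently from a symmetric continuous distribution on an interval, with finite mean. Additive games may be mixed in at any share below one. We prove that curves with a vanishing selection gradient exist, and that every uninvadable curve is one of them and errs at every stake. Under a standard tail condition, all these curves obey a square law. At high stakes $g$, the error probability is asymptotically proportional to the squared probability of a stake above $g$, times the mean difference between two such stakes. For exponential stakes with mean $m$, this is the tail of a Fermi rule with selection strength $2/m$, up to a constant factor. When non-additive games are sufficiently rare, these curves strictly resist every mutant curve. Without that restriction, uninvadable populations still exist, possibly polymorphic, and almost all their members err at every stake.

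## Introduction

People who learn to deal with one another make mistakes, and they make small ones more often than large ones. Evolutionary game theory usually describes this with the Fermi, or logit, rule [1, 2]. An action that is worse by an amount $g$ is chosen with probability $1/(1+e^{\beta g})$. This choice matters, because the way error rates vary across situations can decide which equilibrium is played [3, 4].

Couto, Santos and Hilbe [5] recently treated the sensitivity $\beta$ as an evolving trait. They found that it often stops at a finite value, even though accuracy is free. In many snowdrift games, an erratic learner drives a careful partner to the equilibrium that the erratic learner prefers. They concluded that noisy learning can be an adaptation in its own right.

Two features of that model limit this conclusion. First, the sensitivity adapts to a single game. An organism meets many games, and in most of them mistakes do harm. Second, the shape of the rule is fixed. A Fermi learner who gains from small mistakes is forced to make large ones too. This raises two questions. Does noise survive when one rule serves in all games and evolution can remove the costly mistakes separately? If it does, what shape does evolution give it?

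We answer both questions for introspection dynamics [6], with games drawn at random from the plane of 2×2 games studied in [5]. The evolving trait is an arbitrary nonincreasing error curve. One might expect a threshold to evolve, with some carelessness at low stakes and none at high stakes. We show that every such rule can be invaded. For regular stake distributions, selection fixes the high-stake behavior of the curve up to one constant factor. An exponential error curve results when the stakes themselves are exponentially distributed, and the selection strength is then no longer a free parameter.

## Model and results

### Learning in the short run

We use the normalized payoff matrix of [5],

$$
\begin{array}{c|cc} & \mathbf C & \mathbf D\\ \hline \mathbf C & 1 & -B\\ \mathbf D & 1-A & 0\end{array}
$$

The signs of $(A,B)$ give the prisoner's dilemma $(-,+)$, the stag hunt $(+,+)$, the snowdrift game $(-,-)$ and the harmony game $(+,-)$. Choosing the worse action costs $|A|$ against $\mathbf C$ and $|B|$ against $\mathbf D$. We call these two numbers the *stakes*.

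Stakes have a continuous distribution function $F$ with finite mean $m$. It is concentrated on an interval $(0,g^*)$, where $g^*\le\infty$, and is strictly increasing there. We write $\bar F=1-F$. With probability $p\in(0,1]$, the stakes $|A|$ and $|B|$ are independent draws from $F$, with independent fair signs. With probability $1-p$, we draw $A$ in the same way and set $B=-A$. These latter games are *additive*: the advantage of an action does not depend on the co-player. We keep these assumptions throughout.

A *rule* is a nonincreasing, right-continuous function $\varepsilon:(0,g^*)\to[0,\tfrac12]$. Two players start from uniformly random actions. In each step one of them, chosen at random, revises her action. If her stake against the co-player's current action is $g$, she takes the worse action with probability $\varepsilon(g)$ and the better one otherwise.

The Fermi rule gives the introspection dynamics of [5, 6]. More generally, the class covers every learner who perceives payoff differences with additive symmetric noise. It includes random choice ($\varepsilon\equiv\frac12$), perfect best response ($\varepsilon\equiv0$) and threshold rules.

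### Evolution in the long run

Let $\Pi(\varepsilon,\rho)$ be the long-run average payoff of rule $\varepsilon$ against rule $\rho$, averaged over games. The invasion fitness of a mutant $\varepsilon$ among residents $\rho$ is $\Pi(\varepsilon,\rho)-\Pi(\rho,\rho)$. A rule is *locally uninvadable* if no rule in some sup-norm neighborhood has positive invasion fitness.

As in the adaptive dynamics of function-valued traits [7], the *selection gradient* $G_\rho(g)$ is the marginal fitness effect of erring more often at stake $g$. Its formula is Eq. (4) below. We call $\rho$ *singular* if it is positive everywhere and $G_\rho=0$ almost everywhere with respect to $F$.

Our results involve one statistic of the environment. For independent stakes $X,Y\sim F$, let

$$
V(g)=\mathbb E\big[\,|X-Y|\,\mathbf 1_{\{X>g,\;Y>g\}}\big]=\bar F(g)^2\;\mathbb E\big[\,|X-Y|\ \big|\ X,Y>g\big].
$$

**Theorem 1 (mistakes at every stake).** *For every $F$ and $p$, a singular rule exists, and every locally uninvadable rule is singular. There is an absolute constant $c>0$ such that every singular rule satisfies*

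$$\rho(g)\ge c\,\frac pm\,V(g)\qquad\text{for all } g\in(0,g^*).$$

*In particular, any rule that makes no mistakes above some stake $g<g^*$ can be invaded.*

To see why, consider a snowdrift game with stakes $g<h$ and rare errors. In one equilibrium the focal player's stake is $g$ and her partner's is $h$. In the other the roles are reversed. Averaged over the two ways of assigning $g,h$ to $|A|,|B|$, the second equilibrium is worth $h-g$ more to her. An equilibrium lasts until somebody errs, so the share of time spent in the second is approximately

$$\frac{\varepsilon(g)+\rho(h)}{\varepsilon(g)+\varepsilon(h)+\rho(g)+\rho(h)}.$$

This has the form of a lottery contest [8], with error rates as efforts. If residents never err above some stake, arbitrarily rare errors win the contests above that stake.

### The shape of the evolved rule

The total prize in the contests above stake $g$ is proportional to $V(g)$. Our main result says that the error rate matches this prize. We assume the von Mises condition of extreme value theory [9]: near $g^*$, the function $F$ is twice differentiable with $F'>0$, and

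$$
\big(\bar F/F'\big)'(g)\longrightarrow\xi\in(-\infty,1)\qquad\text{as } g\uparrow g^*. \tag{1}
$$

**Theorem 2 (square law).** *Assume (1). For every $p\in(0,1]$ and every singular rule $\rho$, there is a constant $\kappa\in(0,\infty)$ such that*

$$\rho(g)\sim\kappa\,V(g)\qquad\text{as } g\uparrow g^*.$$

Under (1), $V$ is asymptotically proportional to $\bar F^3/F'$. This gives the following examples.

| Stakes | Error probability at high stakes, up to a constant factor |
|---|---|
| Exponential with mean $m$ | $e^{-2g/m}$ |
| Absolute value of a standard normal | $g^{-3}e^{-g^2}$ |
| Uniform on $(0,1)$ | $(1-g)^3$ |
| $\bar F(g)=(1+g)^{-\alpha}$, with $\alpha>1$ | $g^{1-2\alpha}$ |

The first row is the Fermi tail with $\beta=2/m$. None of the shapes depends on $p$. Making the contests rarer can change the constant $\kappa$, but not the rate at which errors decay.

### Stability against large mutations

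A vanishing gradient does not by itself exclude invasion. The next result allows mutants that are arbitrarily far from the resident.

**Theorem 3 (stability).**

*(a) For every $F$ there is $p_0>0$ such that, for $0<p\le p_0$, every singular rule $\rho$ satisfies $\Pi(\varepsilon,\rho)<\Pi(\rho,\rho)$ for all rules $\varepsilon\ne\rho$.*

*(b) Assume (1), and let $p\in(0,1]$. For every singular rule $\rho$ there is $g_0<g^*$ such that the same strict inequality holds for all rules $\varepsilon\neq\rho$ that agree with $\rho$ below $g_0$.*

For small $p$, then, evolutionarily stable rules exist and are exactly the singular rules. Part (b) shows that for any $p$, a mutant who only removes the most expensive mistakes does strictly worse.

### Beyond monomorphic populations

The sensitivity in [5] can undergo evolutionary branching. One may therefore ask whether error-free learners can coexist with noisy ones. A *population* is a probability distribution $P$ on rules. It is *uninvadable* if $\mathbb E\,\Pi(\nu,\rho)\le\mathbb E\,\Pi(\varepsilon,\rho)$ for every rule $\nu$, where $\varepsilon,\rho$ are independent draws from $P$.

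**Theorem 4 (polymorphic populations).** *For every $F$ and $p$, an uninvadable population exists. There is an absolute constant $C$ such that every uninvadable population satisfies*

$$P\Big\{\varepsilon:\ \varepsilon(g)\le t\,\frac pm\,V(g)\Big\}\le C\sqrt t\qquad\text{for all } g\in(0,g^*),\ t>0.$$

*In particular, almost every member errs with positive probability at every stake.*

## Discussion

We have derived an error curve from selection alone. In this environment the strategic value of noise survives averaging over games, and it persists at the highest stakes.

The closest work is that of Couto, Santos and Hilbe [5]. We take from it the two timescales, the family of games, and the observation that noise can win a snowdrift game. That study, like the lattice simulations of Szabó, Szolnoki and Vukov [10], evolves a noise parameter within a prescribed rule for a given game. The mechanism is related to the Red King effect [11]. Schipper [12] and McAvoy et al. [13] show in other settings that standard learners can be displaced by strategically different ones. These studies do not determine an error curve.

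A separate literature derives choice probabilities from limitations, such as costs of control [14, 15], costs of information [16] or finite perceptual resolution [17]. Netzer's model [17], like ours, ties accuracy to the statistics of the environment. In those models errors disappear with the limitation. Here perfect accuracy is available for free and can be invaded. To our knowledge, the square law is new.

Several questions remain open. We have not shown that the singular rule is unique, that evolution converges to it, or that it resists all mutants when $p$ is large. For polymorphic populations we prove only the lower half of the law. The results also use the normalization and symmetry of the environment. These ensure that in a stag hunt the stakes say nothing about which equilibrium is better, so that only snowdrift games create a contest. Other ensembles may give other exponents. Finally, as in [5], payoffs are long-run averages, which at high stakes requires long interactions.

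## Materials and Methods

Constants $c,C>0$ may change from line to line and are absolute unless stated otherwise. By Helly's selection theorem, the set $\mathcal E$ of rules is a compact convex subset of $L^1(F)$. Convergence in $\mathcal E$ implies convergence almost everywhere.

We use the Kakutani–Fan–Glicksberg theorem [18]. It states that a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if its graph is closed and its values are nonempty and convex.

### The selection gradient

Fix a game with $g=|A|$ and $h=|B|$, a focal rule $\varepsilon$ and a co-player's rule $\rho$. Write

$$r=\varepsilon(g),\quad r'=\varepsilon(h),\quad s=\rho(g),\quad s'=\rho(h),\quad S=s+s',\quad \Sigma=r+r'+S.$$

Let $a$ be the probability that the focal player answers $\mathbf C$ with $\mathbf D$, and $b$ the probability that she answers $\mathbf D$ with $\mathbf C$. Thus $a=r$ if $A>0$ and $a=1-r$ if $A<0$. Likewise $b=r'$ if $B>0$ and $b=1-r'$ if $B<0$. Put $q=1-a-b$, define $\hat a,\hat b,\hat q$ for the co-player in the same way, and let $Z=1-q\hat q$.

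In a stationary distribution $u$, let $x$ and $y$ be the probabilities that the focal player and the co-player play $\mathbf C$. Conditioning on who revised last gives

$$x=b+qy,\quad y=\hat b+\hat qx,\quad 2u_{\mathbf{DC}}=ya+(1-x)\hat b,\quad 2u_{\mathbf{CD}}=(1-y)b+x\hat a .$$

We have $Z=0$ only if $AB>0$ and $\Sigma=0$. Otherwise these equations determine $u$, and

$$Zy=\hat b+\hat qb,\qquad Z(1-y)=\hat a+\hat qa. \tag{2}$$

By dominated convergence, $\Pi$ is bounded and is continuous at every pair whose second rule is positive.

The focal payoff is $y+\Phi/2$, where $\Phi=-2Au_{\mathbf{DC}}-2Bu_{\mathbf{CD}}$. Exchanging $\mathbf C$ with $\mathbf D$ and $A$ with $B$ preserves the environment and $\Phi$, and turns $y$ into $1-y$. Hence $\Pi=\frac12+\frac12\mathbb E\Phi$. From $\partial_ax=-y/Z$, $\partial_ay=-\hat qy/Z$ and (2), we get

$$
\partial_a\Phi=-Ay+\frac yZ\big[A(a\hat q-\hat b)+B(\hat a-b\hat q)\big]=(B-A)\zeta-(A+B)y^2, \tag{3}
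$$

where $\zeta=(1-\hat q)y/Z\ge0$.

Let $\Gamma$ be the sum of $\operatorname{sign}(A)\,\partial_a\Phi$ over the four sign patterns. In additive games $\hat q=0$, and $\operatorname{sign}(A)\,\partial_a\Phi$ equals $-2g(1-s)$ or $-2gs$, with mean $-g$. We therefore define

$$
G_{\varepsilon,\rho}(g)=\frac p4\int\Gamma\,dF(h)-(1-p)g,\qquad G_\rho=G_{\rho,\rho}. \tag{4}
$$

**Lemma 1.** *Suppose $\Sigma>0$.*

*(i) $\Gamma=hU-gW$, where $U,W$ depend only on $r,r',s,s'$, with $|U|\le W$ and $W\ge\frac14$. In particular, $\Gamma\le-(g-h)/4$ for $h\le g$.*

*(ii) $\Gamma=2(h-g)(s+r')/\Sigma^2+R$, where $|R|+|r\,\partial_rR|+|r'\partial_{r'}R|\le C(g+h)$.*

*(iii) If $(r,r')=(s,s')$, then $\Gamma=\dfrac{(h-g)(1-s')}{S(2-S)}-\Lambda$, where $|\Lambda|\le C(g+h)$, and $\Lambda\ge(g-h)/4$ for $h\le g$.*

*(iv) If $r=s=\frac12$, then $U=0$. If $r'=s'=0$, then $\partial_rU\le-2s$.*

*Proof.* By (3), each pattern contributes $\operatorname{sign}(AB)\,h(\zeta-y^2)-g(\zeta+y^2)$. In the harmony game $y\ge\frac12$. This proves (i).

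For $AB<0$ we have $Z\ge\frac34$, so $\zeta$, $y$ and their derivatives are bounded. For $AB>0$ we have $Z=\Sigma-(r+r')S\in[\Sigma/2,\Sigma]$, and

$$
\begin{aligned}
\text{snowdrift:}&\quad Zy=s+(1-S)r', && 1-\hat q=2-S,\\
\text{stag hunt:}&\quad Zy=s'+(1-S)r', && 1-\hat q=S.
\end{aligned}
$$

Consider $y^2$ in both games, $\zeta$ in the stag hunt, and $\zeta-2(s+r')/\Sigma^2$ in the snowdrift game. Each is a polynomial in the four errors with no terms of degree below four, divided by $Z^2\Sigma^2$. Such a quotient is bounded and has partial derivatives $O(1/\Sigma)$. This proves (ii).

If $(r,r')=(s,s')$, the snowdrift game has $\zeta=(1-s')/(S(2-S))$. Its remaining term is $-(g+h)y^2\le0$. For $h\le g$, each other pattern contributes at most $-(g-h)(\zeta+y^2)$. This proves (iii).

If $r=s=\frac12$, changing the sign of $A$ leaves $\zeta$ and $y$ unchanged, so the terms of $U$ cancel. If $r'=s'=0$, then $y=0$ whenever $B>0$, and the other two patterns give

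$$U=2s(1-s)\big[(r+s-rs)^{-2}-(1-rs)^{-2}\big].$$

Hence $\partial_rU\le-4s(1-s)\le-2s$. ∎

By symmetry, the derivatives in $a$ and $b$ contribute equally to the derivative of $\frac12\mathbb E\Phi$. Since $|\Gamma|\le C(g+h)/\Sigma$, dominated convergence gives

$$\frac{d}{dt}\Pi(\varepsilon_t,\rho)=\int G_{\varepsilon_t,\rho}\;\partial_t\varepsilon_t\,dF \tag{5}$$

along paths whose speed $|\partial_t\varepsilon_t|$ is bounded, locally in $t$, by a multiple of $\varepsilon_t+\rho$. For piecewise smooth paths, (5) holds in integrated form.

### A lower bound on error rates

Fix $\gamma\in(0,g^*)$. For $0<t\le\frac14$, let $\varepsilon^t=\varepsilon+t(1-2\varepsilon)\mathbf 1_{\{g<\gamma\}}$, which is again a rule.

**Lemma 2.** *For any two rules, with $\Sigma$ computed from $\varepsilon$ and $\rho$,*

$$
\frac{\Pi(\varepsilon^t,\rho)-\Pi(\varepsilon,\rho)+\Pi(\rho^t,\varepsilon)-\Pi(\rho,\varepsilon)}{t}
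=\frac p2\iint_{g<\gamma\le h}\frac{h-g}{\Sigma+t}\,dF\,dF+O(m).
$$

*Proof.* Let $g<\gamma$. Put $n=2$ if $h<\gamma$ and $n=1$ otherwise. For the pair $(\varepsilon^t,\rho)$, the sum of the four errors is $\Sigma_t=\Sigma+nt+O(t\Sigma)$, and $\Sigma_t\ge(\Sigma+nt)/2$. Therefore

$$(1-2r)\,\frac{s+\varepsilon^t(h)}{\Sigma_t^2}=\frac{s+r'+(n-1)t}{(\Sigma+nt)^2}+O(1).$$

Adding the same expression for $(\rho^t,\varepsilon)$ gives $(\Sigma+2(n-1)t)/(\Sigma+nt)^2+O(1)$. For $n=2$ the main term is symmetric in $g$ and $h$, so its product with $h-g$ integrates to zero. By (5) and Lemma 1(ii), for $t>0$,

$$\frac d{dt}\big[\Pi(\varepsilon^t,\rho)+\Pi(\rho^t,\varepsilon)\big]=\frac p2\iint_{g<\gamma\le h}\frac{(h-g)\,\Sigma}{(\Sigma+t)^2}\,dF\,dF+O(m).$$

Where $\Sigma>0$, integration in $t$ produces the required factor $t/(\Sigma+t)$.

It remains to add the jump at $t=0$, which can come only from games with $\Sigma=0$ and $AB>0$. In such a stag hunt, $\Phi$ is zero at $t=0$ and tends to zero as $t\downarrow0$. In such a snowdrift game, $\Phi/2=(g+h)/2$ at $t=0$ by symmetry. The limit as $t\downarrow0$ is the same if both stakes lie on one side of $\gamma$, and it is $\max(g,h)$ otherwise. Summing over both orders of the stakes and both players gives the jump

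$$\frac p2\iint_{g<\gamma\le h,\ \Sigma=0}(h-g)\,dF\,dF .$$

This is the missing term, because $t/(\Sigma+t)=1$ when $\Sigma=0$. ∎

**Lemma 3.** *Let $\varepsilon,\rho$ be independent draws from a population. Suppose that for every $\gamma$,*

$$\liminf_{t\downarrow0}\ t^{-1}\,\mathbb E\big[\Pi(\varepsilon^t,\rho)-\Pi(\varepsilon,\rho)\big]\le0.$$

*Then for every $\ell\in(0,g^*)$,*

$$\mathbb E\Big[\frac1{\varepsilon(\ell)+\rho(\ell)}\Big]\le\frac{Cm}{p\,V(\ell)}. \tag{6}$$

*Proof.* Lemma 2 and monotone convergence give

$$\mathbb E\iint_{g<\gamma\le h}\frac{h-g}{\Sigma}\,dF\,dF\le \frac{Cm}p.$$

Take $\gamma$ with $\bar F(\gamma)=\bar F(\ell)/2$. For $g,h>\ell$ we have $\Sigma\le2(\varepsilon(\ell)+\rho(\ell))$. Moreover,

$$\iint_{\ell<g<\gamma\le h}(h-g)\,dF\,dF=\frac{\bar F(\ell)}2\int_{g>\ell}|g-\gamma|\,dF\ge\frac{V(\ell)}4,$$

because $|g-h|\le|g-\gamma|+|h-\gamma|$. ∎

### Proof of Theorem 1

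By (5), Lemma 3 applies to a population consisting of one singular rule. This gives the stated lower bound. Lemma 3 also applies to a locally uninvadable rule, which is therefore positive.

*A criterion for singularity.* Let $\psi\ge0$ be a Lipschitz function on $[0,\frac12]$ that vanishes near $0$, and let $\gamma\in[0,g^*]$. For small $t>0$, the function $\rho-t\psi(\rho)\mathbf 1_{\{g\ge\gamma\}}$ is a rule. So is $\rho+t\psi(\rho)\mathbf 1_{\{g<\gamma\}}$, provided $\psi(\frac12)=0$. Hence a locally uninvadable rule satisfies

$$
\int_{g\ge\gamma}\psi(\rho)\,G_\rho\,dF\ge0,\qquad\text{and}\qquad\int_{g<\gamma}\psi(\rho)\,G_\rho\,dF\le0\ \text{ if }\psi(\tfrac12)=0. \tag{7}
$$

We claim that any positive rule satisfying (7) is singular. Suppose that a level set $I$ of $\rho$ is a nondegenerate interval. By Lemma 1(i), $G_\rho$ is strictly decreasing on $I$. Take $\gamma$ inside $I$, and let $\psi$ decrease to the indicator of that level. If the level is below $\frac12$, then (7) gives

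$$\int_{I\cap\{g<\gamma\}}G_\rho\,dF\le0\le\int_{I\cap\{g\ge\gamma\}}G_\rho\,dF,$$

which is impossible for a strictly decreasing function. If the level is $\frac12$, then $G_\rho<0$ on $I$ by Lemma 1(iv), contradicting the first inequality of (7).

Thus $\rho$ is injective, with values in $(0,\frac12)$. Taking $\gamma=0$ and $\gamma=g^*$ in (7) gives $\int\psi(\rho)G_\rho\,dF=0$ for all Lipschitz $\psi$ with compact support in $(0,\frac12)$. Hence $G_\rho=0$ almost everywhere.

*Existence.* Let $\mathcal E_\eta=\{\varepsilon\in\mathcal E:\varepsilon\ge\eta\}$ for small $\eta>0$. The map $(\rho,\varepsilon)\mapsto\int G_\rho\,\varepsilon\,dF$ is continuous on $\mathcal E_\eta^2$ and linear in $\varepsilon$. The fixed-point theorem, applied to its maximizers in $\varepsilon$, gives $\rho_\eta\in\mathcal E_\eta$ with

$$\int G_{\rho_\eta}(\varepsilon-\rho_\eta)\,dF\le0\qquad\text{for all }\varepsilon\in\mathcal E_\eta.$$

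Lemma 3 gives $\rho_\eta\ge c(p/m)V$, so a subsequence converges to a positive rule $\rho$ as $\eta\to0$. For fixed $\psi$ and small $\eta$, both variations above stay in $\mathcal E_\eta$, so $\rho_\eta$ satisfies (7). The integrands are bounded by a $\psi$-dependent multiple of $g+m$. Hence (7) passes to the limit, and $\rho$ is singular. ∎

### Proof of Theorem 4

Lemma 3 applies to any uninvadable population. For $\tau>0$, the left side of (6) is at least $P\{\varepsilon(\ell)\le\tau\}^2/(2\tau)$. This gives the stated bound. Positivity at all stakes follows by taking a sequence $\ell\uparrow g^*$ and using monotonicity.

For existence, note that $\Pi$ is continuous on $\mathcal E_\eta^2$. Apply the fixed-point theorem to best replies among probability measures on $\mathcal E_\eta$. This gives a population $P_\eta$ that no rule in $\mathcal E_\eta$ can invade, and $P_\eta$ satisfies (6). Let $P$ be a weak limit along a sequence $\eta\to0$.

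For $\ell'<\ell$, the $F$-average $\bar\varepsilon$ of $\varepsilon$ over $(\ell',\ell)$ is continuous in $\varepsilon$ and lies between $\varepsilon(\ell)$ and $\varepsilon(\ell')$. So (6) bounds $\mathbb E[1/(\bar\varepsilon+\bar\rho)]$ under $P_\eta$, and by lower semicontinuity also under $P$. It follows that $P$ is concentrated on positive rules, where $\Pi$ is continuous.

For any rule $\nu$, we may therefore pass to the limit in the inequality $\mathbb E\,\Pi(\max(\nu,\eta),\rho)\le\mathbb E\,\Pi(\varepsilon,\rho)$, which holds under $P_\eta$. Hence $P$ is uninvadable. ∎

### Proof of Theorem 2

In this proof, constants may depend on $F$, $p$ and $\rho$.

*Step 1: a conservation law.* Multiply the equation $G_\rho=0$ by $8(1-s)/p$ and use Lemma 1(iii). For almost every $g$,

$$\int\frac{(h-g)\,\omega}{S}\,dF(h)=\chi(g),$$

where

$$\omega=\frac{2(1-s)(1-s')}{2-S}\in[\tfrac12,1],\qquad\chi(g)=(1-s)\Big[\frac{8(1-p)}p\,g+2\int\Lambda\,dF(h)\Big].$$

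The function $\chi$ is integrable. It is positive near $g^*$, since

$$\int\Lambda\,dF\ge\frac14\int_{h\le g}(g-h)\,dF-C\int_{h>g}h\,dF.$$

The kernel $(h-g)\omega/S$ is antisymmetric in $g$ and $h$. Integrating over $g<\gamma$ therefore gives

$$J(\gamma):=\iint_{g<\gamma\le h}\frac{(h-g)\,\omega}{S}\,dF\,dF=\int_0^\gamma\chi\,dF.$$

We call $J(\gamma)$ the flux through $\gamma$. It is positive, bounded and eventually increasing, so it converges to some $J\in(0,\infty)$.

*Step 2: an upper bound.* Define $Q$ by $\bar F(Q(z))=e^{-z}$. Condition (1) says that $(\log Q')'\to\xi$. With $v(z)=Q'(z)e^{-2z}$, dominated convergence gives

$$V(Q(z))=2\int_z^\infty(e^{-z}-e^{-t})e^{-t}Q'(t)\,dt\ \sim\ \frac{2\,v(z)}{(1-\xi)(2-\xi)}. \tag{8}$$

In the coordinates $g=Q(u)$ and $h=Q(w)$, the flux has density

$$j(u,w)=\frac{(Q(w)-Q(u))\,\omega\,e^{-u-w}}{\rho(Q(u))+\rho(Q(w))},\qquad u<w.$$

Choose $\delta\in(0,1)$ with $1-\delta>\xi$. For large $u$ we have $Q(w)-Q(u)\le CQ'(u)e^{(1-\delta)(w-u)}$. Theorem 1 and (8) give $\rho(Q(u))\ge c\,v(u)$. Hence

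$$0\le j(u,w)\le Ce^{-\delta(w-u)}. \tag{9}$$

The same bound holds for bounded $u$, since then $\rho(Q(u))\ge c$ and $Q(w)\le Ce^{(1-\delta)w}$.

By (9), we can fix $L$ so that pairs with $u<z-L$ contribute at most $J/4$ to $J(Q(z))$. The other pairs contribute at most $V(Q(z-L))/(2\rho(Q(z)))$. For large $z$ they must contribute at least $J/2$. Thus

$$c\,v(z)\le\rho(Q(z))\le C\,v(z).$$

In particular, $\rho\to0$ and $\omega\to1$ at high stakes.

*Step 3: a limit equation.* Let $z_n\to\infty$. By Helly's theorem, along a subsequence,

$$\rho(Q(z_n+t))/v(z_n)\longrightarrow\rho_\infty(t)=k(t)\,e^{-(2-\xi)t}\qquad\text{for all }t\in\mathbb R.$$

Here $\rho_\infty$ is nonincreasing and $c\le k\le C$. The densities $j(z_n+u,z_n+w)$ converge to

$$j_k(u,w)=\frac{j_1(u,w)}{\lambda k(u)+(1-\lambda)k(w)},$$

where, with $\tau=w-u>0$,

$$\lambda=\frac1{1+e^{-(2-\xi)\tau}}>\frac12,\qquad j_1(u,w)=\lambda\,e^{-\tau}\int_0^\tau e^{\xi t}\,dt.$$

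By (9) and dominated convergence, $\iint_{u<t<w}j_k=J$ for every $t$. The kernel $j_1$ depends only on $w-u$, so it also has a constant flux $J_1\in(0,\infty)$. The only constant function $k$ with flux $J$ is $k_0=J_1/J$.

*Step 4: the limit is unique.* Let $\tilde j$ be $j_k$ or $j_1$, extended antisymmetrically. Both obey (9) for $u<w$. Constant flux implies $\int\tilde j(u,w)\,dw=0$ for almost every $u$. For bounded $H$ and any $L>0$, it follows that

$$\iint_{-L<u<w<L}\tilde j\,\big(H(w)-H(u)\big)=\int_{|u|<L}H(u)\int_{|w|>L}\tilde j(u,w)\,dw\,du.$$

Apply this to $j_k$ with $H=(k^2-k_0^2)/2$ and to $j_1$ with $H=k-k_0$, and subtract. The integrands on the left combine into a square:

$$j_k\,\frac{k(w)^2-k(u)^2}2-j_1\big(k(w)-k(u)\big)=\big(\lambda-\tfrac12\big)\,j_k\,\big(k(w)-k(u)\big)^2.$$

Therefore

$$
\iint_{-L<u<w<L}\big(\lambda-\tfrac12\big)j_k\big(k(w)-k(u)\big)^2\le C\int_{-L}^L|k(u)-k_0|\,e^{-\delta(L-|u|)}\,du. \tag{10}
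$$

The right side is bounded in $L$, so the integral on the left is finite over all $u<w$.

Now take any sequence $|t_n|\to\infty$. By Helly's theorem, the translates $k(t_n+\cdot)$ have a pointwise convergent subsequence. The part of the finite integral over a fixed window around $t_n$ tends to zero. By Fatou's lemma, the limit function is constant almost everywhere. Its flux is $J$, so the constant is $k_0$.

Consequently the right side of (10) tends to zero as $L\to\infty$. Thus $k$ itself is constant almost everywhere, and the constant is $k_0$. Monotonicity of $\rho_\infty$ gives $\rho_\infty(0)=k_0$. The sequence $z_n$ was arbitrary, so $\rho(Q(z))\sim k_0v(z)$. Together with (8), this proves the theorem. ∎

### Proof of Theorem 3

We compare the mutant with multiples of the resident, in the spirit of the classical field method of the calculus of variations.

*Step 1: reduction to a sign condition.* Call a stake $g$ *protected* if, for every $K>1$ and every rule $\varepsilon$ with $\rho/K\le\varepsilon\le K\rho$,

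- $G_{\varepsilon,\rho}(g)<0$ whenever $\varepsilon(g)=K\rho(g)$ (upper contact), and
- $G_{\varepsilon,\rho}(g)>0$ whenever $\varepsilon(g)=\rho(g)/K$ (lower contact).

For any rule $\varepsilon\ne\rho$, put $\varepsilon_K=\min(K\rho,\max(\varepsilon,\rho/K))$. These are rules, with $\varepsilon_1=\rho$ and $\varepsilon_K\to\varepsilon$ as $K\to\infty$. By (5), for almost every $K$,

$$\frac d{dK}\Pi(\varepsilon_K,\rho)=\int_{\varepsilon>K\rho}\rho\,G_{\varepsilon_K,\rho}\,dF-\frac1{K^2}\int_{\varepsilon<\rho/K}\rho\,G_{\varepsilon_K,\rho}\,dF.$$

Suppose that almost every stake at which $\varepsilon\ne\rho$ is protected. Then this derivative is nonpositive, and it is negative for $K$ near $1$. Hence $\Pi(\varepsilon,\rho)<\Pi(\rho,\rho)$. It remains to identify protected stakes, and we need only consider those with $G_\rho(g)=0$.

*Step 2: the contest term.* At a contact, put $\theta=(K-1)/(K+1)$ and

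$$k=\frac rs\in\{K,1/K\},\qquad\alpha=\frac{s'}s,\qquad\mu=\frac{r'}s,\qquad N=\frac{4(1+\alpha)(1+\mu)}{(1+\alpha+k+\mu)^2}.$$

Lemma 1(ii) reads $\Gamma=(h-g)N/(2S)+R$, and the resident itself has $N=1$. As a function of $\mu$, the factor $N$ increases until $1+\mu=\alpha+k$ and then decreases. Direct expansion shows that $N-2/(1+k)$ has the sign of

$$
\begin{aligned}
&(k-1)(\alpha-1)&&\text{at }\mu=k\alpha,\\
&(\alpha-1)(2k^2-1-\alpha)&&\text{at }\mu=k,\\
&(k-1)(\alpha-k)&&\text{at }\mu=\alpha/k.
\end{aligned}
$$

Write $d=|s-s'|/S$. Monotonicity of both rules leaves four cases.

1. *Upper contact, $h<g$.* Here $\alpha\ge1$ and $\max(k,\alpha/k)\le\mu\le k\alpha$. The signs at both endpoints are nonnegative, so $N\ge2/(1+k)=1-\theta$.
2. *Lower contact, $h>g$.* Here $\alpha\le1$ and $k\alpha\le\mu\le\min(k,\alpha/k)$. In the same way, $N\ge2/(1+k)=1+\theta$.
3. *Upper contact, $h>g$.* Here $\alpha\le 1$, and $N$ increases on $\mu\le k\alpha$. Its value at $k\alpha$ gives $N\le(1-\theta)(1-\theta d)$.
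4. *Lower contact, $h<g$.* Here $\alpha\ge 1$, and the maximum over all $\mu$ gives $N\le(1+\alpha)/(\alpha+k)\le1+\theta-\theta d$.

Define

$$T=\int\frac{h-g}S\,dF(h),\qquad M_\pm=\int_{\pm(h-g)>0}\frac{|h-g|\,|s-s'|}{S^2}\,dF(h).$$

By Lemma 1(ii), $R$ differs from its resident value by at most $C(g+h)\min(1,\log K)$, which is $O(\theta(g+h))$. Using $G_\rho(g)=0$ and the four cases, we obtain an absolute constant $C_1\ge1$ such that

$$\big|\,pT/8-(1-p)g\,\big|\le C_1p(g+m), \tag{11}$$

$$-G_{\varepsilon,\rho}(g)/\theta\ \ge\ (1-p)g+\tfrac p8(1-\theta)M_+-C_1p(g+m)\quad\text{at upper contacts}, \tag{12}$$

$$G_{\varepsilon,\rho}(g)/\theta\ \ge\ (1-p)g+\tfrac p8M_--C_1p(g+m)\quad\text{at lower contacts}. \tag{13}$$

*Step 3: part (a).* Let $p\le1/(24C_1)$ and $g_p=4C_1pm$. For $g\ge g_p$ we have $(1-p)g-C_1p(g+m)\ge g/4$. By (12) and (13), these stakes are protected.

Since $T\le m/\rho(g)$, Eq. (11) also gives $\rho(g)\le pm/(2g)$ for $g\ge g_p$. Hence, uniformly over singular rules,

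$$\int h\sqrt{\rho(h)}\,dF(h)\to0\qquad\text{as }p\to0. \tag{14}$$

Now let $g<g_p\le m/6$. Eq. (11) gives $T\le48C_1m$, while monotonicity gives $T\ge(m-3g)/(2s)$. So $s\ge c_0:=1/(192C_1)$. In this region $U$ and $W$ have bounded first and second derivatives. We pass from the resident to the mutant by first changing $r$, and then $r'$.

While $r'=s'$, Lemma 1(iv) gives $\partial_r\Gamma\le-2c_0h+C(hs'+g)$. By (14), its integral over $h$ is at most $-c_0m$ for small $p$. Also $|r-s|\ge c_0\theta$. The first change therefore moves $\int\Gamma\,dF$ by at least $c_0^2m\theta$, in the direction opposite to $r-s$.

The second change moves $\Gamma$ by at most $C(g+h)|r'-s'|$. If $K\le1/c_0$, then $|r'-s'|\le C\theta s'$. If $K>1/c_0$, the contact must be a lower one, and $\theta\ge\frac13$. For $h>g$ we then have $r'\le\min(Ks',s/K)\le\sqrt{s'}$. In both cases, the second change moves $\int\Gamma\,dF$ by at most

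$$C\theta\Big(g+\int h\sqrt{\rho(h)}\,dF(h)\Big).$$

By (14), this is less than $c_0^2m\theta$ when $p$ is small, depending only on $F$. So the stakes below $g_p$ are protected as well.

*Step 4: part (b).* Constants may now depend on $F$, $p$ and $\rho$. Write $g=Q(z)$, and restrict the integrals $M_\pm$ to $h=Q(z\pm\tau)$ with $1\le\tau\le2$. Theorem 2 and (8) give $M_\pm\ge c/\bar F(g)$ near $g^*$. Since $m$ is finite, $(g+m)\bar F(g)\to0$. So for $g$ near $g^*$, (13) gives the required sign at all lower contacts. For any fixed $K_0$, and $g$ near enough to $g^*$, (12) gives it at upper contacts with $K\le K_0$.

For larger $K$, fix $\gamma_0\in(0,g^*)$ and put $c_1=\int_0^{\gamma_0}(1-h/\gamma_0)\,dF>0$. By Lemma 1(ii), we can choose $\gamma\in[\gamma_0,g^*)$ so that $\int_{h\ge\gamma}|R|\,dF\le c_1g/8$ for all $g\ge\gamma$. For these $g$, Lemma 1(i) gives $\int_{h<\gamma}\Gamma\,dF\le-c_1g/4$. At an upper contact, cases 1 and 3 then yield

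$$\int\Gamma\,dF\le-\frac{c_1g}8+\frac1{K+1}\int_{h\ge\gamma}\frac{h-g}S\,dF .$$

The last integral is at most $T+g/\rho(\gamma)$, which is at most $Cg$ by (11). The right side is therefore negative for all $K$ above some $K_0$ that does not depend on $g\ge\gamma$. Hence almost all stakes near $g^*$ are protected. ∎
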